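# Maximum cuts and fractional cut-covers of graphs in coherent configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph in a coherent configuration, the product of the Goemans–Williamson bound and its gauge dual is the number of edges. We ask how much of this identity holds for the two parameters they approximate, the maximum cut and the fractional cut-cover number. We determine all limiting triples of normalized smallest eigenvalue, maximum cut density and fractional cut-cover number for graphs in homogeneous configurations. In particular, the supremum of $\mathrm{mc}(G)\,\mathrm{fcc}(G)/|E|$ is exactly $1/\alpha_{\rm GW}\approx1.138$. The spectral bounds on both parameters can be off by this factor even for arc-transitive graphs, and knowing all intersection numbers, or even the quantum isomorphism class, does not improve them.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with at least one edge, adjacency matrix $A$ and Laplacian $L$. We write $\mathrm{mc}(G)$ for the largest size of a cut. The fractional cut-cover number $\mathrm{fcc}(G)$ is the least total weight of a nonnegative combination of cuts that covers every edge with weight at least one. These parameters have semidefinite relaxations

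$$\eta(G)=\max\{\tfrac14\langle L,M\rangle: M\succcurlyeq0,\ M_{ii}=1\},$$

$$\eta^\circ(G)=\min\{\mu: M\succcurlyeq0,\ M_{ii}=\mu,\ \mu-M_{ij}\ge2\text{ for }ij\in E\},$$

which satisfy $\alpha_{\rm GW}\,\eta\le\mathrm{mc}\le\eta$ [10] and $\eta^\circ\le\mathrm{fcc}\le\eta^\circ/\alpha_{\rm GW}$ [6], where $\alpha_{\rm GW}\approx0.878$. Both pairs are gauge duals, so

$$|E|\le\mathrm{mc}(G)\,\mathrm{fcc}(G),\qquad |E|\le\eta(G)\,\eta^\circ(G).\tag{1}$$

Edge-transitive graphs attain equality in both inequalities.

Assumpção and Coutinho [2] showed that the second equality needs only combinatorial regularity. It holds whenever $A$ belongs to or splits in a coherent configuration, and also for 1-walk-regular graphs. They suggested that this might shed light on the equality cases of the first inequality. Their theorem gives $\mathrm{mc}(G)\,\mathrm{fcc}(G)\le|E|/\alpha_{\rm GW}$ for these graphs, whereas for arbitrary graphs the product can approach $2|E|$ [18]. We ask whether regularity forces anything more: *which values can the smallest eigenvalue, $\mathrm{mc}$ and $\mathrm{fcc}$ take together in a coherent configuration?*

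For a $k$-regular graph put $\rho(G)=-\lambda_{\min}(A)/k$, and define

$$s(\rho)=\frac{\arccos(-\rho)}{\pi},\qquad c(\rho)=\frac{1+\rho}2 .$$

Then $\alpha_{\rm GW}=\min_{0\le\rho\le1}s(\rho)/c(\rho)$. If $A$ belongs to a homogeneous configuration, standard arguments give

$$s(\rho(G))\ \le\ \frac1{\mathrm{fcc}(G)}\ \le\ \frac{\mathrm{mc}(G)}{|E|}\ \le\ c(\rho(G)).\tag{2}$$

For fixed $\rho$, these inequalities describe a triangle. Graphs in the Johnson and Hamming schemes reach the corner where both middle terms equal $c(\rho)$ [1, 12, 18]. The integrality gap graphs of Feige and Schechtman [9], and Juliano's variant [11], have maximum cut density close to the hyperplane rounding value. However, they are discretized spheres and come with no exact regularity. Gaps between instances that counting logic cannot distinguish were studied in [3, 19], without requiring the edges to form a single class. We know of no earlier work on the size of $\mathrm{mc}\cdot\mathrm{fcc}$ under the hypotheses of [2].

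Our contributions are the following:

- In Section 3, we build two quantum isomorphic configurations from Pauli matrices, and corresponding weighted graphs in them. One has a cut of density almost $c(\rho)$. The other has no cut of density much above $s(\rho)$, and neither does any of its tensor powers.
- In Sections 4.1 and 4.2, we turn weighted graphs into single connected classes of homogeneous configurations. We control $\mathrm{fcc}$ by homomorphisms from graphs of bounded degree.
- In Section 4.3, we prove that **every point allowed by (2) is a limit of connected graphs in homogeneous configurations** (Theorem 12). The whole triangle is approximated by graphs with the same intersection numbers, and the side $1/\mathrm{fcc}=\mathrm{mc}/|E|$ by arc-transitive ones. The sharp constants follow (Corollary 13).

The proof uses a gadget from OpenAI's proof of the Unique Games Conjecture [17], hypercontractivity for linear maps [8, 14], and the Majority is Stablest theorem [16]. It involves no complexity assumption.

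## 2 Coherent configurations and analytic tools

A *coherent configuration* is a set of nonzero 01-matrices $A_l$ that sum to $J$, is closed under transposition, and spans an algebra containing $I$. The structure constants of this algebra are the *intersection numbers*. We identify each $A_l$ with a class of pairs, and each diagonal $A_l$ with a set of points, called a *fiber*. The configuration is *homogeneous* if it has one fiber. The orbits of a permutation group on pairs, its *orbitals*, form a configuration.

A *magic unitary* is a square matrix $U$ whose entries are orthogonal projections on a finite-dimensional space, and whose rows and columns sum to the identity. It is unitary and satisfies $UJ=JU=J$. Following [4], we call two indexed families $(A_l)$ and $(A'_l)$ *quantum isomorphic* if $A_lU=UA_l'$ for all $l$ and a single magic unitary $U$.

Such families satisfy the same polynomial identities, including those that involve $J$. Hence, if the first is a configuration and the second is a transpose-closed partition of $J$, then the second is a configuration with the same intersection numbers and class sizes. Quantum isomorphic graphs are cospectral, and they even have equal homomorphism counts from every planar graph [15].

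We use freely that a homomorphism $H\to G$ gives $\mathrm{fcc}(H)\le\mathrm{fcc}(G)$ [18, Lemma 1.2]. The following lemma is well known.

**Lemma 1.** If $A$ belongs to a homogeneous configuration, then (2) holds, and $\eta(G)/|E|=1/\eta^\circ(G)=c(\rho(G))$.

*Proof.* The projector onto the smallest eigenspace is a polynomial in $A$, so it is constant on the diagonal and on the edges. Scaled to have unit diagonal, it has entry $-\rho(G)$ on each edge. It therefore attains the eigenvalue bound $\eta\le c(\rho(G))|E|$, and its hyperplane rounding cuts every edge with probability $s(\rho(G))$. The rest follows from (1) and [2, Theorem 3]. ∎

We now state the three external results. A *binary space* is a finite-dimensional vector space over $\mathbb F_2$. Since [17] is a preprint, the appendix gives a condensed proof of the first result.

**Theorem 2** ([17, Section 3]). For every $\varepsilon>0$ there is an integer $r$ with the following property. There exist binary spaces $K\le\mathcal V$ with $K$ arbitrarily large, a map $C:\mathcal V\to K$ and a rational distribution $\nu$ on $\mathcal V$ such that:

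1. $C(v+u)=C(v)+u$ for all $v\in\mathcal V$ and $u\in K$;
2. $\Pr[C(v+z)\ne C(v)]\le\varepsilon$ for uniform $v$ and independent $z\sim\nu$;
3. $\Pr_{z\sim\nu}[\Phi z=0]\le7/8$ for each linear map $\Phi$ on $\mathcal V$ whose restriction to $K$ has rank at least $r$.

For binary spaces $K$ and $L$, an *$r$-restriction* of $K\otimes L$ is a coset of some $K_0\otimes L_0$ with $\operatorname{codim}K_0+\operatorname{codim}L_0\le r$. Characters of $K\otimes L$ correspond to bilinear forms. We write $f^{\le r}$ for the part of the Fourier expansion of $f$ on forms of rank at most $r$. Norms refer to the uniform probability measure.

**Theorem 3** ([8, Theorem 1.5]). There is an absolute constant $C_0$ such that, if $S\subseteq K\otimes L$ has density at most $\beta$ on every $r$-restriction, then $\|1_S^{\le r}\|_4^4\le2^{C_0r^2}\beta\,\|1_S^{\le r}\|_2^2$.

Hölder's inequality gives $\|1_S^{\le r}\|_2^2\le\|1_S\|_{4/3}\|1_S^{\le r}\|_4$, so such a set satisfies

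$$\|1_S^{\le r}\|_2^2\le(2^{C_0r^2}\beta)^{1/3}\,\|1_S\|_2^2.\tag{3}$$

For $g:\{\pm1\}^q\to[-1,1]$, let $\mathrm{Inf}_i^{\le d}(g)=\sum_{T\ni i,\,|T|\le d}\hat g(T)^2$. These numbers are convex in $g$, and their sum is at most $d$.

**Theorem 4** ([16], in the form for negative correlation from [13]). For $0<\rho<1$ and $\varepsilon>0$ there are $d$ and $\tau>0$, independent of $q$, such that $\max_i\mathrm{Inf}_i^{\le d}(g)\le\tau$ implies

$$\tfrac12-\tfrac12\sum_T\hat g(T)^2(-\rho)^{|T|}\le s(\rho)+\varepsilon .$$

Finally, we describe a weighted graph by its *edge law*, a symmetric probability distribution $P$ on $Z\times Z$ for a finite set $Z$. Put

$$\mathrm{mc}(P)=\max_{f:Z\to[-1,1]}\mathbb E_{(z,z')\sim P}\,\frac{1-f(z)f(z')}2,\qquad \mathrm{val}(P)=\sup_M\mathrm{mc}(P^{\otimes M}).$$

We say that $P$ *simulates* $Q$ if a $Q$-pair can be made from finitely many independent $P$-pairs by applying one Markov kernel independently at the two ends. The kernel may depend on shared randomness. In this case $\mathrm{val}(Q)\le\mathrm{val}(P)$, as one sees by fixing the shared randomness and averaging $f$ over the kernel.

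## 3 Two weighted graphs with the same parameters

### 3.1 The configurations

Fix binary spaces $K\le\mathcal V$ and an integer $n$. Let $\mathcal P$ consist of the matrices $\pm p_1\otimes\dots\otimes p_n$, where each $p_i$ is the identity of order two or a Pauli matrix. They are Hermitian involutions, and $\operatorname{tr}(pp')=0$ unless $p'=\pm p$.

There are a map $p\mapsto\bar p$ onto $\Gamma=\mathbb F_2^{2n}$, with fibres $\{\pm p\}$, and a symplectic form $\omega$ on $\Gamma$ such that $pp'=(-1)^{\omega(\bar p,\bar p')}p'p$. If $p$ and $p'$ commute, then $pp'\in\mathcal P$ lies over $\bar p+\bar p'$.

Let $\mathcal H$ be the set of linear maps $h:\mathcal V^*\to\Gamma$ with totally isotropic image. Define

$$X^+=\mathcal H\times\mathcal V,\qquad X^-=\{x:\mathcal V^*\to\mathcal P\ :\ x(\xi+\xi')=x(\xi)x(\xi')\}.$$

This follows the pattern of [4], where a signed linear system is compared with its homogeneous version.

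Each point of $X^\pm$ lies over some $h\in\mathcal H$. The group $\mathcal V$ acts regularly on the points over $h$, by translation in $X^+$ and by $(x+v)(\xi)=(-1)^{\xi(v)}x(\xi)$ in $X^-$. We let $g\in\Gamma$ act on these points as the vector $h^*g\in\mathcal V$ defined by $\xi(h^*g)=\omega(h\xi,g)$.

A pair of points over $(h,h')$ determines a character $\chi$ of

$$R(h,h')=\{(\xi,\xi'):h\xi=h'\xi'\}.$$

For $((h,v),(h',v'))$ in $X^+$, it is $\chi(\xi,\xi')=(-1)^{\xi(v)+\xi'(v')}$. For $(x,x')$ in $X^-$, it is given by $x(\xi)=\chi(\xi,\xi')x'(\xi')$. We call $(h,h',\chi)$ the *label* of the pair.

**Lemma 5.** In both $X^+$ and $X^-$, the label classes are the orbitals of $\Gamma$. The two configurations, indexed by labels, are quantum isomorphic.

*Proof.* Translating a pair by $(v,v')$ multiplies $\chi$ by $(-1)^{\xi(v)+\xi'(v')}$. So every character occurs, and the label classes are the orbits of the annihilator of $R(h,h')$. This annihilator is $\{(h^*g,h'^*g):g\in\Gamma\}$, which proves the first claim.

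For $a=(h,v)\in X^+$ and $x\in X^-$, put $U_{ax}=\mathbb E_\xi\,(x+v)(\xi)$ if $x$ lies over $h$, and $U_{ax}=0$ otherwise. In the first case, $U_{ax}$ projects onto the common fixed space of the matrices $(x+v)(\xi)$. Every row and column sums to $x(0)=I$, so $U$ is a magic unitary.

Suppose that $(a,a')$ and $(x,x')$ lie over the same $(h,h')$ and that their characters differ at $(\xi,\xi')$. Then $(x+v)(\xi)=-(x'+v')(\xi')$, so the two fixed spaces are orthogonal. Thus $U_{ax}U_{a'x'}=0$ whenever the labels differ. Inserting $\sum_xU_{ax}=I$ or $\sum_{a'}U_{a'x'}=I$, we find that $(A^+_lU)_{ax'}$ and $(UA_l^-)_{ax'}$ both equal the sum of $U_{ax}U_{a'x'}$ over those $a',x$ for which both pairs have label $l$. ∎

### 3.2 Expansion

For a Lagrangian subspace $\Lambda\le\Gamma$, let $\Lambda^+=\Lambda\oplus\mathbb F_2$, and let $\Lambda^-$ be the preimage of $\Lambda$ in $\mathcal P$. Both are binary spaces that map onto $\Lambda$. The kernel is generated by $e=(0,1)$ in the first case and by $e=-I$ in the second. The points over maps with image in $\Lambda$ form the binary space

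$$X_\Lambda^\pm=\operatorname{Hom}(\mathcal V^*,\Lambda^\pm)=\mathcal V\otimes\Lambda^\pm,$$

on which $v\in\mathcal V$ acts by adding $v\otimes e$.

A *centre* is a uniform Lagrangian $\Lambda$ together with a uniform $x_0\in X^\pm_\Lambda$. A *sample* from this centre is

$$x=x_0+\sum_{i=1}^m z_i\otimes p_i,$$

with independent $z_i\sim\nu$ and uniform $p_i\in\Lambda^\pm$. For fixed $\Lambda$, this is the rank-one noise of [5] as modified in [17]. Below, $x$ and $x'$ denote independent samples from a common centre.

The spaces $\Lambda^+$ share a character that is nontrivial on $e$, given by the last coordinate. The next lemma shows that the spaces $\Lambda^-$ do not share one even approximately.

**Lemma 6.** Let $W\le\Gamma$ be totally isotropic of dimension $w$, let $\mathcal P_W=\{p:\bar p\in W^\perp\}$, and let $\psi:\mathcal P_W\to[-1,1]$. For a uniform Lagrangian $\Lambda\supseteq W$, the Fourier coefficients of $\psi$ on $\Lambda^-$ satisfy

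$$\mathbb E_\Lambda\sum_{\lambda(e)=-1}\hat\psi_\Lambda(\lambda)^4=O(2^{-(n-w)/2}).$$

*Proof.* Replace $\psi$ by its odd part, so that $\psi(-p)=-\psi(p)$. The left side becomes $\mathbb E\,\psi(p_1)\psi(p_2)\psi(p_3)\psi(p_1p_2p_3)$, with the $p_i$ uniform in $\Lambda^-$. Condition on $p_3$ and add $\bar p_3$ to $W$, which increases $w$ by at most one. It now suffices to bound $\mathbb E\,\psi_1(p_1)\psi_2(p_2)\psi_3(p_1p_2)$ for odd functions $\psi_i:\mathcal P_W\to[-1,1]$.

By Witt's theorem, given that $\bar p_1,\bar p_2$ are independent modulo $W$, the pair $(p_1,p_2)$ is uniform among commuting pairs in $\mathcal P_W$ with this property. The property fails with probability $O(2^{-(n-w)})$, both in our experiment and for a uniform commuting pair. At least half of all pairs commute. So it suffices to bound

$$\Theta=\mathbb E_{p_1,p_2\in\mathcal P_W}\big[1_{p_1p_2=p_2p_1}\,\psi_1(p_1)\psi_2(p_2)\psi_3(p_1p_2)\big].$$

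Put $T_i=\mathbb E_{p\in\mathcal P_W}\psi_i(p)p$. Since $|W^\perp|=2^{2n-w}$, the Frobenius norms satisfy $\|T_i\|_F^2\le2^{-(n-w)}$. If $p_1$ and $p_2$ commute, then $\operatorname{tr}(p_1p_2T_3)=2^{-(n-w)}\psi_3(p_1p_2)$. Otherwise $p_1p_2$ is skew-Hermitian and this trace is imaginary. Hence

$$2^{-(n-w)}|\Theta|=|\operatorname{Re}\operatorname{tr}(T_1T_2T_3)|\le2^{-3(n-w)/2}.\qquad∎$$

**Lemma 7.** For all $D,\delta,\varepsilon>0$, one can choose $m$, $n$ and the data of Theorem 2 so that:

1. in $X^+$, the samples $(h,v)$ and $(h',v')$ satisfy $\Pr[C(v)\ne C(v')]\le\varepsilon$;
2. every $S\subseteq X^-$ with at most $D$ points in each $K$-orbit satisfies $\Pr[x,x'\in S]\le\delta\Pr[x\in S]$.

*Proof.* Choose $m$ with $(7/8)^{2m}\le\delta/3$, and let $r$ be given by Theorem 2 for the error $\varepsilon/(2m)$. Then choose $\beta>0$, and finally $K\le\mathcal V$, so that

$$2(2^{C_0r^2}\beta)^{1/3}\le\delta/3,\qquad 2^rD/|K|\le\beta/2 .$$

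The first claim is a union bound over the $2m$ noise steps. For the second we let $n\to\infty$. All $o(1)$ terms are uniform in $S$ and $x$.

Call $x\in X_\Lambda^-$ *good for $\Lambda$* if $S$ has density at most $\beta$ on $x+K_0\otimes L_0$ for all $K_0\le K$ and $L_0\le\Lambda^-$ of total codimension at most $r$. We claim that every fixed $x$ is good for a $1-o(1)$ fraction of the Lagrangians with $x\in X_\Lambda^-$.

Fix $K_0$, and put $f(B)=1_S(x+B)$ for $B\in K_0\otimes\Lambda^-$. Call a character $\Phi$ of this space *odd* if $\Phi(u\otimes e)=-1$ for some $u\in K_0$. For such $\Phi$ and $u$, averaging first over $u\otimes\Lambda^-$ and applying Jensen's inequality gives

$$\hat f(\Phi)^4\le\mathbb E_B\sum_{\lambda(e)=-1}\hat\psi^{B,u}_\Lambda(\lambda)^4,\qquad\text{where }\ \psi^{B,u}(p)=1_S(x+B+u\otimes p).$$

Regard $B$ as a point of $X^-$ and condition on it. Then $\Lambda$ is uniform among the Lagrangians containing $W=\operatorname{im}\bar x+\operatorname{im}\bar B$, which has dimension at most $2\dim\mathcal V$. The function $\psi^{B,u}$ is defined on $\mathcal P_W$ without reference to $\Lambda$. By Lemma 6, the right side has mean $o(1)$ over $\Lambda$. The number of pairs $(K_0,u)$ does not depend on $n$. So, with probability $1-o(1)$, all odd coefficients for all $K_0$ are at most $\beta/(2|K|^r)$ in absolute value.

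The density of $S$ on $x+K_0\otimes L_0$ is the sum of $\hat f(\Phi)$ over the characters trivial on $K_0\otimes L_0$. There are at most $|K|^r$ of these, so the odd ones contribute at most $\beta/2$. The others sum to the density of $S$ on $x+K_0\otimes(L_0+\langle e\rangle)$. This set is a union of $K_0$-orbits, so that density is at most $D/|K_0|\le\beta/2$. The claim follows.

Now fix $\Lambda$, and view the characters of $X_\Lambda^-$ as linear maps $\Phi:\mathcal V\to(\Lambda^-)^*$. By Theorem 2,

$$\Pr[x,x'\in S\mid\Lambda]=\sum_\Phi\hat1_S(\Phi)^2\Pr_{z\sim\nu}[\Phi z=0]^{2m}\le\frac\delta3\|1_S\|_2^2+\|\Pi1_S\|_2^2,$$

where $\Pi$ projects onto the characters of rank at most $r$ on $K$. On each coset of $K\otimes\Lambda^-$, the operator $\Pi$ acts as $f\mapsto f^{\le r}$.

Let $S'$ be the set of good points of $S\cap X^-_\Lambda$. Every $r$-restriction of such a coset either misses $S'$ or contains a good point, so (3) applies to $S'$ on each coset. Therefore

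$$\|\Pi1_S\|_2^2\le2\|\Pi1_{S'}\|_2^2+2\|1_{S\setminus S'}\|_2^2\le\frac\delta3\|1_S\|_2^2+2\|1_{S\setminus S'}\|_2^2 .$$

Averaging over $\Lambda$ turns $\|1_S\|_2^2$ into $\Pr[x\in S]$. By the claim, it turns the last term into $o(1)\Pr[x\in S]$. ∎

### 3.3 Cuts

We now apply the long code construction of [13]. Let $Z^\pm=X^\pm\times\{\pm1\}^K$. The group $\Gamma$ acts on the first factor, and $u\in K$ acts by $(x,y)+u=(x+u,\,y(\cdot+u))$. For $0\le\sigma<1$, let $P^\pm_\sigma$ be the law of

$$\big((x,y)+u,\ (x',y')+u'\big).$$

Here $u,u'$ are independent and uniform in $K$, and the pairs $(y(a),y'(a))$, for $a\in K$, are independent pairs of uniform signs with correlation $-\sigma$. The marginal $\mu$ of $P_\sigma^\pm$ has full support and does not depend on $\sigma$.

The orbital configurations of $\Gamma$ on $Z^+$ and $Z^-$ are quantum isomorphic through $U\otimes I$. The laws $P_\sigma^\pm$ are $\Gamma$-invariant, because $g\in\Gamma$ acts on $X_\Lambda^\pm$ through the automorphism $p\mapsto p+\omega(\bar p,g)e$ of $\Lambda^\pm$. They also give equal mass to corresponding orbitals. Indeed, any isomorphism $\Lambda^+\to\Lambda^-$ over $\Lambda$ preserves the labels, the noise and the action of $K$.

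**Lemma 8.** For $0<\rho<1$ and $\varepsilon>0$, the parameters can be chosen so that

$$\mathrm{val}(P_\rho^+)\ge c(\rho)-\varepsilon\qquad\text{and}\qquad\mathrm{val}(P^-_\rho)\le s(\rho)+\varepsilon.$$

*Proof.* Take $d$ and $\tau$ from Theorem 4 for the error $\varepsilon/2$. Apply Lemma 7 with $D=2d/\tau$ and $\delta=\varepsilon\tau^2/(8D)$. The function $((h,v),y)\mapsto y(C(v))$ is $K$-invariant and gives the first bound.

For the second, let $f:(Z^-)^M\to[-1,1]$. Averaging over $K^M$ does not change its cut value, so assume that $f$ is $K^M$-invariant. For $\mathbf x\in(X^-)^M$, write $f_{\mathbf x}$ for the resulting function on $\{\pm1\}^{[M]\times K}$. For an $M$-tuple $\gamma$ of centres, put $g_\gamma=\mathbb E[f_{\mathbf x}\mid\gamma]$. The cut value of $f$ is

$$\mathbb E_\gamma\Big[\tfrac12-\tfrac12\sum_T\hat g_\gamma(T)^2(-\rho)^{|T|}\Big].\tag{4}$$

Let $S_{j,a}=\{\mathbf x:\mathrm{Inf}^{\le d}_{(j,a)}(f_{\mathbf x})\ge\tau/2\}$. Each $\mathbf x$ lies in at most $D$ of these sets. By invariance, adding $u$ to $x_j$ maps $S_{j,a}$ onto $S_{j,a+u}$. So, once the coordinates other than $x_j$ are fixed, $S_{j,a}$ has at most $D$ points in each $K$-orbit. Jensen's inequality in those other coordinates, followed by Lemma 7, gives

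$$\mathbb E_\gamma\Pr[\mathbf x\in S_{j,a}\mid\gamma]^2\le\delta\Pr[\mathbf x\in S_{j,a}].$$

If $\mathrm{Inf}_{(j,a)}^{\le d}(g_\gamma)>\tau$, then convexity gives $\Pr[\mathbf x\in S_{j,a}\mid\gamma]\ge\tau/2$. The probability that this happens for some $(j,a)$ is therefore at most

$$\frac{4\delta}{\tau^2}\sum_{j,a}\Pr[\mathbf x\in S_{j,a}]\le\frac{4\delta D}{\tau^2}=\frac\varepsilon2 .$$

Theorem 4 bounds the integrand of (4) for all other $\gamma$. ∎

Keeping these parameters, we obtain intermediate values from the function

$$F(\sigma)=\mathrm{val}(P_\rho^-\otimes P_\sigma^+),\qquad 0\le\sigma\le\rho .$$

**Lemma 9.** The function $F$ is continuous, $F(0)\le s(\rho)+\varepsilon$, and $F(\rho)\ge c(\rho)-\varepsilon$. Tensoring $P_\rho^-\otimes P_\sigma^+$ with further factors $P^+_{\sigma'}$ with $\sigma'\le\sigma$, or $P^-_{\sigma'}$ with $\sigma'\le\rho$, does not increase $\mathrm{val}$.

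*Proof.* For $\sigma'<\sigma$, the law $P_\sigma^\pm$ simulates $P^\pm_{\sigma'}$: resample each sign, at each end, with probability $1-\sqrt{\sigma'/\sigma}$. This proves the last statement. The two ends of $P_0^+$ are independent and identically distributed given the centre. Hence $P_\rho^-$ simulates $P_\rho^-\otimes P_0^+$, and both endpoint bounds follow from Lemma 8.

In the analogue of (4) for $P_\rho^-\otimes P_\sigma^+$, the multipliers are $(-\rho)^i(-\sigma)^j$, and $g_\gamma$ does not depend on $\sigma$. Since $|\sigma^j-\sigma'^j|\le|\sigma-\sigma'|/(1-\rho)$ on $[0,\rho]$, the function $F$ is Lipschitz. ∎

## 4 MAXCUT and FCC

### 4.1 From weighted graphs to single classes

Fix rational numbers $\sigma\in[0,1)$ and $\kappa\in(0,1/2)$, and an integer $t\ge3$. We form three disjoint unions of $t$ *blocks*:

- in $\Omega^+$, every block is a copy of $Z^+$;
- in $\Omega^-$, every block is a copy of $Z^-$;
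- in $\Omega^*$, the first block is a copy of $Z^-$ and the others are copies of $Z^+$.

A pair within a block is labelled by its orbital. A pair in different blocks gets an *outer label*, which records the fibers of its two points.

On $\Omega^\pm$, the label classes are the orbitals of $\Gamma\wr S_t$. All three families of classes are quantum isomorphic, through block diagonal magic unitaries. To see this for outer labels, note that each diagonal block $U_i$ respects the fibers and satisfies $U_iJ=JU_i=J$.

Let $w$ be the law of the label of the following random pair:

- with probability $1-2\kappa$, a $P_\sigma^\pm$-pair in one block;
- with probability $\kappa$, two independent $\mu$-points in one block;
- with probability $\kappa$, two independent $\mu$-points in different blocks.

The law $w$ is positive, rational and invariant under transposition. It depends neither on $t$ nor on which of the three unions we use.

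Let $N$ be such that every $Nw(l)$ is an even integer. For $\bullet\in\{+,-,*\}$, the vertices of $G_\sigma^\bullet$ are the words in $(\Omega^\bullet)^N$ with exactly $N\mu(\alpha)$ letters in each fiber $\alpha$. Two words are adjacent when each label $l$ occurs in exactly $Nw(l)$ positions. This is Delsarte's extension [7], restricted to one fiber. The graph has no loops, since outer labels occur.

**Lemma 10.** The graphs $G^+_\sigma$, $G_\sigma^-$ and $G_\sigma^*$ are corresponding classes of quantum isomorphic homogeneous configurations. Moreover:

1. $G_\sigma^+$ and $G_\sigma^-$ are arc-transitive;
2. in each of the three graphs, any two vertices are joined by a walk of even length;
3. $G_\sigma^+$ and $G_\sigma^*$ share an induced subgraph containing at least a $1-2N/t$ fraction of their edges.

*Proof.* Classify pairs of words by the number of occurrences of each label. Over $\Omega^\pm$, these classes are the orbitals of $(\Gamma\wr S_t)\wr S_N$. Their matrices are sums of Kronecker products, so the $N$-th tensor powers of the magic unitaries above intertwine the three families. The vertex set is a fiber, and restricting to it proves the first assertion and item 1.

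Suppose that two vertices agree outside two positions. In these positions they use the same fibers $\alpha,\alpha'$, possibly in different orders. Fix a fiber $\alpha''$. Choose a neighbour of the first vertex that uses the outer labels $(\alpha,\alpha'')$ and $(\alpha',\alpha'')$ in these positions. Since $t\ge3$, its letter in each of the two positions can be taken from a block that neither vertex uses there. It is then adjacent to both vertices. Changes in two positions connect all vertices, which proves item 2.

For item 3, take the words that avoid the first block. Each of the $2N$ letters of a uniform arc lies in that block with probability $1/t$. ∎

### 4.2 Homomorphisms

A typical edge of $P^{\otimes M}$ has nearly the right label counts, but a homomorphism into $G_\sigma^\bullet$ needs exact counts on every edge. We first pass to a graph of bounded degree, where all the errors can be corrected simultaneously.

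**Lemma 11.** Let $P$ be a rational edge law on $Z$ whose marginal $\mu$ has full support. Let $\theta,\varepsilon\in(0,1)$, with $\theta$ rational. Then there are a graph $H$ without isolated vertices and a random map $\phi:V(H)\to Z$ with rational probabilities such that:

1. $\mathrm{mc}(H)\le(\mathrm{val}(P)+\varepsilon)|E(H)|$;
2. for every arc $ab$ of $H$, the pair $(\phi(a),\phi(b))$ has law exactly $(1-\theta)P+\theta\,\mu\otimes\mu$.

*Proof.* Put $\varepsilon'=\varepsilon/4$, $T=\lceil\varepsilon'^{-2}\rceil$ and $\Delta=\lceil16T/\varepsilon'\rceil$. Let $\zeta>0$ be small in terms of $\Delta$, $\theta$ and $\mu$. Call a pair of words in $Z^M$ *typical* if its empirical distribution on $Z\times Z$ is entrywise within $\zeta$ of $P$. Fix $M$ so that a $P^{\otimes M}$-pair is typical with probability at least $1-\varepsilon'/4$.

Take a large set $B$ and a map $B\to Z^M$ that sends the uniform measure to $\mu^{\otimes M}$. Draw $T|B|$ independent pairs in $B$, each by drawing two words from $P^{\otimes M}$ and then uniform preimages. By Hoeffding's inequality, a fixed cut separates more than $(\mathrm{val}(P)+\varepsilon')T|B|$ pairs with probability at most $e^{-2|B|}$. So, with probability $1-o(1)$ as $|B|\to\infty$, no cut does.

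Discard every pair that is a loop, is parallel to another, is not typical, or meets at least $\Delta$ others. A pair meets at most $4T$ others on average, so it is discarded with probability at most $\varepsilon'/2+o(1)$. Hence some outcome satisfies the cut bound and loses at most an $\varepsilon'$ fraction of its pairs. The remaining pairs form a graph $H$ of maximum degree at most $\Delta$ that satisfies item 1.

Let $\phi_0$ read the words of all vertices at a common uniform position. It gives each vertex $a$ a law $\mu_a$, and each arc $ab$ a law $P_{ab}$ within $\zeta$ of $P$. Write

$$\frac{1-\theta}\theta(P-P_{ab})=r_a\otimes\mu+\mu\otimes r_b+R_{ab},\qquad\text{where }\ r_a=\frac{1-\theta}\theta(\mu-\mu_a).$$

Then $r_a$ has sum zero, and $R_{ab}=R_{ba}^T$ has zero marginals.

Partition $V(H)$ into $\Delta+1$ independent sets and $E(H)$ into $2\Delta$ matchings, allowing empty classes. Define $\phi_1$ by choosing one of these $3\Delta+1$ classes uniformly:

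- for an independent set, give each of its vertices $a$ the law $\mu+(3\Delta+1)r_a$;
- for a matching, give each of its edges $ab$ the law $\mu\otimes\mu+(3\Delta+1)R_{ab}$.

All other vertices get the law $\mu$, and all these draws are independent. For small $\zeta$, the laws above are probability distributions. Under $\phi_1$, the arc $ab$ has law $\mu\otimes\mu+\frac{1-\theta}\theta(P-P_{ab})$. Taking $\phi=\phi_0$ with probability $1-\theta$, and $\phi=\phi_1$ otherwise, gives item 2. ∎

### 4.3 The attainable values

We can now prove the main result.

**Theorem 12.** Let $0<\rho<1$ and $\varepsilon>0$. There is a finite family of connected graphs with the following properties.

1. The graphs are corresponding classes of quantum isomorphic homogeneous coherent configurations. In particular, these configurations have the same intersection numbers.
2. Every member $G$ satisfies $|\rho(G)-\rho|\le\varepsilon$.
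3. Whenever $s(\rho)\le b\le a\le c(\rho)$, some member $G$ satisfies
$$\Big|\frac{\mathrm{mc}(G)}{|E(G)|}-a\Big|\le\varepsilon\qquad\text{and}\qquad\Big|\frac1{\mathrm{fcc}(G)}-b\Big|\le\varepsilon .$$
If $a=b$, this member can be taken to be arc-transitive.

*Proof.* By continuity we may assume that $\rho$ is rational. It suffices to obtain errors $O(\varepsilon)$ with absolute constants. By Lemma 9, there are rationals $0=\sigma_0<\dots<\sigma_q=\rho$ such that consecutive values $F_i=F(\sigma_i)$ differ by at most $\varepsilon$. For $0\le i\le j\le q$, define the categorical product

$$G_{ij}=G_\rho^-\times\prod_{0\le l\le i}G^+_{\sigma_l}\times\prod_{i<l\le j}G^*_{\sigma_l}\times\prod_{j<l\le q}G_{\sigma_l}^- .$$

By Lemma 10, these graphs satisfy item 1, with the tensor products of the configurations. They are connected, because even walks in the factors can be padded to a common length. Each $G_{jj}$ is arc-transitive.

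We choose the remaining parameters in the following order.

- Take $M$ so that $\mathrm{mc}\big((P_\rho^-\otimes P^+_{\sigma_i})^{\otimes M}\big)\ge F_i-\varepsilon$ for all $i$.
- Take a rational $\kappa\in(0,1/2)$ with $\kappa\le\varepsilon/M$.
- For each $i$, obtain a graph $H_i$ and a random map from Lemma 11, with $\theta=\kappa/(1-\kappa)$ and
$$P=P_\rho^-\otimes\bigotimes_{l\le i}P^+_{\sigma_l}\otimes\bigotimes_{l>i}P^-_{\sigma_l}.$$
By Lemma 9, $\mathrm{val}(P)\le F_i$.
- Take $N\ge M^2/\varepsilon$ sufficiently divisible.
- Take $t\ge3$ larger than $Nq/\varepsilon$ and than every $|V(H_i)|$.

*Upper bound on $1/\mathrm{fcc}$.* Consider one factor of $G_{ij}$. The corresponding coordinate of the random map sends $V(H_i)$ into the first block of this factor. The sign is correct for the factors $G^*_{\sigma_l}$ because their first block is $Z^-$. Use this map with probability $1-\kappa$. With probability $\kappa$, send the vertices of $H_i$ to independent $\mu$-points in distinct blocks. The label of every arc now has law exactly $w$.

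All probabilities involved are rational, with denominators independent of $t$. So the random map is uniform on a list of $N$ maps. Using them as the $N$ coordinates gives a homomorphism from $H_i$ to the factor. Doing this for every factor gives $H_i\to G_{ij}$. By (1),

$$\frac1{\mathrm{fcc}(G_{ij})}\le\frac1{\mathrm{fcc}(H_i)}\le\frac{\mathrm{mc}(H_i)}{|E(H_i)|}\le F_i+\varepsilon .$$

*Lower bound on $1/\mathrm{fcc}$.* The graph $G_{ij}$ projects onto the arc-transitive graph $G'=G_\rho^-\times G^+_{\sigma_i}$. In a uniform arc of either factor, the labels appear in uniformly random order. Given the labels, the pairs of letters are independent and uniform in their classes.

Read the first $M$ positions of both factors and forget the blocks. By $\Gamma$-invariance, the resulting law is within $O(M^2/N+\kappa M)=O(\varepsilon)$ of $(P_\rho^-\otimes P_{\sigma_i}^+)^{\otimes M}$ in total variation. Rounding an optimal function for this law independently at each vertex of $G'$, we obtain

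$$\frac1{\mathrm{fcc}(G_{ij})}\ge\frac1{\mathrm{fcc}(G')}=\frac{\mathrm{mc}(G')}{|E(G')|}\ge F_i-O(\varepsilon).$$

*The maximum cut.* The graphs $G_{ij}$ and $G_{jj}$ have the same number of edges. By Lemma 10, they share an induced subgraph containing all but a $2Nq/t\le2\varepsilon$ fraction of them. Since $G_{jj}$ is arc-transitive,

$$\frac{\mathrm{mc}(G_{ij})}{|E(G_{ij})|}=\frac1{\mathrm{fcc}(G_{jj})}+O(\varepsilon)=F_j+O(\varepsilon).$$

Given $b\le a$, let $i$ and $j$ be the least indices with $F_i\ge b-\varepsilon$ and $F_j\ge a-\varepsilon$. They exist by Lemma 9, and they satisfy $i\le j$, $|F_i-b|\le\varepsilon$ and $|F_j-a|\le\varepsilon$. This proves item 3.

*The eigenvalue.* All members are cospectral, so they have a common value $\rho'=\rho(G_{ij})$. Applying (2) to $G_{00}$ and to $G_{qq}$ gives

$$s(\rho')\le s(\rho)+O(\varepsilon)\qquad\text{and}\qquad c(\rho')\ge c(\rho)-O(\varepsilon).$$

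Both $s$ and $c$ have derivative at least $1/\pi$, so $|\rho'-\rho|=O(\varepsilon)$. ∎

**Corollary 13.** As $G$ ranges over the connected graphs whose adjacency matrix belongs to a homogeneous configuration, the triples $\big(\rho(G),\ \mathrm{mc}(G)/|E|,\ 1/\mathrm{fcc}(G)\big)$ have closure

$$\{(\rho,a,b):0\le\rho\le1,\ s(\rho)\le b\le a\le c(\rho)\}.$$

Moreover, each of the following has supremum exactly $1/\alpha_{\rm GW}$:

1. $\mathrm{mc}(G)\,\mathrm{fcc}(G)/|E|$, over graphs that belong to or split in a coherent configuration, and also over 1-walk-regular graphs;
2. $\mathrm{fcc}(G)/\eta^\circ(G)$ and $\eta(G)/\mathrm{mc}(G)$, over arc-transitive graphs;
3. $\mathrm{mc}(G)/\mathrm{mc}(G')$ and $\mathrm{fcc}(G')/\mathrm{fcc}(G)$, over quantum isomorphic pairs of arc-transitive graphs.

*Proof.* The closure is given by Lemma 1 and Theorem 12. The upper bounds follow from Lemma 1 and, for item 1, from [2, Theorem 3 and Corollary 5].

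For the lower bounds, let $\rho$ minimize $s(\rho)/c(\rho)$. Take $(a,b)=(c(\rho),s(\rho))$ for item 1, noting that a graph in a homogeneous configuration is 1-walk-regular. Take $a=b=s(\rho)$ for item 2. For item 3, compare this last graph with the member for $a=b=c(\rho)$. ∎

## 5 Conclusion

The identity $\eta\,\eta^\circ=|E|$ follows from combinatorial regularity alone, but its counterpart for $\mathrm{mc}$ and $\mathrm{fcc}$ can fail by as much as the approximation guarantees allow. This happens even for a graph that is quantum isomorphic to an arc-transitive graph and agrees with it on almost all edges.

Our construction does not produce symmetric configurations. It therefore leaves open the sharp constants for association schemes in the sense of [2], and in particular for distance-regular graphs. It would be interesting to know whether commutativity shrinks the region in Corollary 13. Our graphs are also very large, and we do not know how quickly the ratio can approach $1/\alpha_{\rm GW}$ in terms of $|V|$.

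## Appendix: proof of Theorem 2

The construction and the potential argument are those of [17]. Notation is local to this appendix.

Let $H_j$ be the harmonic numbers, with $H_0=0$, and choose $r\ge1$ with $e^{-H_r/8}\le\varepsilon$. Let $q$ be a large power of two, $K=\mathbb F_q^3$ and $\theta=1/(q^2+q+1)$. Put $Q(x)=(x_2x_3,x_1x_3,x_1x_2)$ and $B(x,y)=y+Q(x)$. For each of the $1/\theta$ one-dimensional $\mathbb F_q$-subspaces $\ell\le K$, the set

$$T_\ell=\{(a,Q(a)+w):a\in\ell,\ w\in\ell^\perp\}$$

is a binary subspace of $K^2$ of size $q^3$. Adding $(a,Q(a)+w)$ to $(x,y)$ changes $B$ by $w+x\times a$. This vanishes for exactly a $\theta$ fraction of the nonzero elements of $T_\ell$. Let $\mathcal J$ be the set of all binary isomorphisms from $K$ onto some $T_\ell$.

Start with $\mathcal V_0=K$, $C_0=\mathrm{id}$ and $\nu_0$ uniform. Obtain $\mathcal V_{i+1}$ from $K^2\oplus\mathcal V_i^{\mathcal J}$ by identifying $u\in K$ in slot $J$ with $Ju\in K^2$, and embed $K$ as $0\times K$. Put

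$$C_{i+1}(b,(v_J))=B\Big(b+\sum_JJC_i(v_J)\Big),$$

and let $\nu_{i+1}$ place a sample of $\nu_i$ in a uniform slot. Property 1 is immediate. A nonzero change of $C_i$ in a uniform slot becomes a uniform nonzero element of some $T_\ell$. Hence the error in property 2 at level $i$ is at most $(1-\theta)^i$.

For property 3, identify $K^*$ with $K$ by the trace form. For a binary subspace $R\le K^*$ of dimension $j$, let $p_i(R)$ be the least probability, over linear lifts of $R$ to $\mathcal V_i^*$, that the lift does not annihilate $z\sim\nu_i$.

A lift at level $i+1$ restricts on $K^2$ to $\chi\mapsto(g(\chi),\chi)$, with $g$ additive. Its restriction to slot $J$ contains a lift of $R_J=\{(g(\chi),\chi)\circ J:\chi\in R\}$. Given $\ell$, the space $R_J$ is uniform among subspaces of its dimension. For $\chi\ne0$, the functional $(g(\chi),\chi)$ annihilates $T_\ell$ only if $\ell=\mathbb F_q\chi$ and

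$$(g(\chi)\cdot\chi)^2=\chi_1\chi_2\chi_3.\tag{5}$$

Let $b(R)\le2^j$ be the largest number of nonzero solutions of (5) in $R$, over additive maps $g$. Since $H_j-H_{j-u}\le(2^u-1)/j$, we have $\mathbb E_JH_{\dim R_J}\ge H_j-\theta\,b(R)/j$.

We show below that, for $1\le j\le r$ and large $q$, the mean of $b(R)$ in dimension $j$ is at most $4j$. Since $p_0(R)\ge1/2$ for $R\ne0$, induction shows that the mean of $p_i(R)$ in dimension $j\le r$ is at least $(H_j-4i\theta)/(2H_r)$. Take $i=\lfloor H_r/(8\theta)\rfloor$, with $2^r\theta\le1/4$. Then every $R$ of dimension $r$ satisfies

$$p_{i+1}(R)\ge\frac{H_r-4i\theta-2^r\theta}{2H_r}\ge\frac18,$$

while $(1-\theta)^{i+1}\le\varepsilon$. So level $i+1$ has all three properties.

To bound the mean of $b(R)$, parametrize $R$ as $\{(x\cdot a,\,y\cdot a,\,z\cdot a):a\in\mathbb F_2^j\}$ with uniform $x,y,z\in\mathbb F_q^j$. This parametrization is injective with probability $1-o(1)$. Fix a set $S$ of $3j+1$ nonzero vectors $a$. If (5) holds on $S$, then the following system in $3j$ unknowns $g_1,g_2,g_3\in\mathbb F_q^j$ is solvable:

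$$(g_1\cdot a)(x\cdot a)^2+(g_2\cdot a)(y\cdot a)^2+(g_3\cdot a)(z\cdot a)^2=(x\cdot a)(y\cdot a)(z\cdot a)\qquad(a\in S).$$

Suppose that it were solvable over the rational function field $\mathbb F_2(x,y,z)$. The coefficients on the left are squares, and the squarefree monomials form a basis over the subfield of squares. Comparing coefficients shows that every function $a\mapsto a_ua_va_w$ on $S$ lies in the column space. That space lies in the span of the functions $a_ua_v=a_ua_va_v$, so it equals this span and is closed under multiplication by coordinates. It therefore contains all functions on $S$, although its dimension is at most $3j$. This is a contradiction.

So solvability over $\mathbb F_q$ forces a fixed nonzero polynomial in $x,y,z$ to vanish, which has probability $O(1/q)$. A union bound over $S$ gives $b(R)\le3j$ with probability $1-o(1)$, as required. ∎
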